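# Why Diverse Randomized Agents Win: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Jiang, Marcolino, Procaccia, Sandholm, Shah, and Tambe on voting among randomized agents: copies of one agent keep a constant error rate, while the error rate of a growing diverse team vanishes. The first claim follows from a single averaging identity, which also yields the optimal constant. The second claim, originally proved separately for two families of voting rules, follows from one argument that covers both and bounds the error explicitly.

## 1 Introduction

Since Condorcet [3], voting has been studied as a way to recover a correct answer from noisy opinions. When the voters are programs, a designer can either run one program many times or run many different programs. Marcolino et al. [7] found that the second option can be better in Computer Go, even when the program being copied is the strongest available.

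Jiang et al. [6] explained this with a model in which each agent first forms a biased view of the alternatives and then casts a noisy vote around that view. Their main theorem [6, Theorem 2] bounds the accuracy of a team of copies away from 1 under every neutral voting rule. It also shows that the accuracy of a diverse team tends to 1 under two broad families of rules, building on Caragiannis et al. [2]. Recent work obtains related accuracy ceilings for majority [1] and plurality [4], but those results concern specific rules and do not give the theorem. The original proof is the only one we know of.

That proof consists of three arguments. For the team of copies, it isolates the biased views under which the best alternative is the likeliest winner, determines the structure of this set, and bounds the accuracy on its complement by 1/2. For the diverse team, each of the two families of rules has its own lemma on composing noise models and its own appeal to Kolmogorov's strong law.

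### 1.1 Our Approach and Results

We prove the whole theorem under its original hypotheses.

**Theorem 1 (informal).** *If no position in an agent's biased view holds the best alternative with probability above $1-\eta$, then any team of copies errs with probability at least $\eta$. If both stages of noise are suitably informative, then a diverse team of $n$ agents errs with probability $O(1/n)$.*

The proof rests on two observations.

- *A team of copies elects a position.* The position of the winner in the shared biased view is independent of that view. The team's accuracy is therefore an average of numbers that are each at most $1-\eta$. There is no need to classify the biased views, and the constant improves from $\eta/2$ to $\eta$.
- *The two hypotheses on the diverse team's biases have the same form.* In a biased view, walk from the best alternative to a rival. Each hypothesis implies that every step is at least as likely to be taken down the ranking as up, and some step noticeably more likely. One hypothesis concerns a walk by unit steps and the other a walk by a single jump, so one calculation serves both.

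Several ingredients come from earlier work. The relabeling symmetry is Equation (12) of [6]. The pairing of opposite terms is from Appendix D of [6], where it handles one of the two families; the walk extends it to the other, replacing the summation by parts in their Appendix B. Describing stochastic dominance by flows is a known idea (see Gabrielli and Minelli [5]). The passage from positive expected margins to a correct winner follows [2, 6], and we carry it out with a variance bound, as is common for jury theorems (see, e.g., [8]). The only outside results we use are Chebyshev's inequality and the union bound.

## 2 Background

Write $[m]=\{1,\dots,m\}$. A ranking $\sigma$ of $m$ alternatives lists them as $\sigma(1),\dots,\sigma(m)$, best first. Its first $\ell$ entries form the set $\sigma([\ell])$, and $x\succ_\sigma y$ means that $x$ precedes $y$. A *voting rule* $f$ maps a *profile* $\pi$, that is, a tuple of rankings, to a possibly random winner. It is *neutral* if $\Pr[f(\tau\pi)=\tau x]=\Pr[f(\pi)=x]$ for all $\pi$, all $x$, and every permutation (relabeling) $\tau$ of the alternatives.

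**Families of voting rules.** We define both families through *tests*, which compare alternatives $x$ and $y$ in a vote $\psi$. The *top-$\ell$ test*, for $\ell\in[m-1]$, is
$$g(\psi;x,y)=\mathbb I[x\in\psi([\ell])]-\mathbb I[y\in\psi([\ell])],$$
and the *pairwise test* is
$$g(\psi;x,y)=\mathbb I[x\succ_\psi y]-\mathbb I[y\succ_\psi x].$$
In a profile $(\psi_1,\dots,\psi_n)$, we say that $x$ *beats* $y$ on $g$ if $\sum_i g(\psi_i;x,y)>0$.

- A rule is *position-dominance consistent* (PD-c) if it elects $x$ with probability 1 whenever $x$ beats every other alternative on every top-$\ell$ test.
- A rule is *Condorcet consistent* if it elects $x$ with probability 1 whenever $x$ beats every other alternative on the pairwise test.

### 2.1 Noise Models

A *ground truth* $\theta$ is either a ranking or a vector of qualities, and it determines a true ranking $\sigma^*$. A *noise model* $P$ assigns to each $\theta$ a distribution $P(\theta)$ over rankings, with probabilities $\Pr_P[\sigma;\theta]$. It is *neutral* if $\Pr_P[\tau\sigma;\tau\theta]=\Pr_P[\sigma;\theta]$ for all $\sigma$, $\theta$, and $\tau$.

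## 3 Theoretical Results

The model and assumptions below are those of [6]. A state $s$ is drawn from a distribution $\mu$ on a finite set $S$. State $s$ has a fixed set of $m_s$ alternatives, a ground truth $\theta_s$, and a true ranking $\sigma_s^*$. Let $M=\max_s m_s$.

**Votes of agents.** Agent $i$ has two noise models, $P_i^1$ and $P_i^2$, for each number of alternatives. In state $s$ it draws a *biased truth* $\sigma\sim P_i^1(\theta_s)$ and then a *vote* $\psi\sim P_i^2(\sigma)$.

### 3.1 Restrictions on Noise Models

Let $\alpha>0$ and let $P$ be neutral. Each condition below must hold for every ground truth $\theta$ and all $x\succ_{\sigma^*}y$, with $\sigma\sim P(\theta)$.

**PD-$\alpha$ Noise Model.** $\mathbb E[g(\sigma;x,y)]\ge\alpha$ for every top-$\ell$ test $g$.

**PM-$\alpha$ Noise Model.** $\mathbb E[g(\sigma;x,y)]\ge\alpha$ for the pairwise test $g$.

**PPM-$\alpha$ Noise Model.** The difference
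$$\Pr[\sigma(r)=x,\ \sigma(t)=y]-\Pr[\sigma(t)=x,\ \sigma(r)=y]$$
is nonnegative for all positions $r<t$, and at least $\alpha$ for some $r<t$.

Our only lemma says that the better of two alternatives keeps an advantage through both stages of noise. It is proved in Appendix A.

**Lemma 1.** *Let $\sigma\sim P^1(\theta)$, $\psi\sim P^2(\sigma)$, and $a\succ_{\sigma^*}b$. Suppose that either*

*(i) $P^1$ and $P^2$ are PD-$\alpha$, and $g$ is a top-$\ell$ test; or*

*(ii) $P^1$ is PPM-$\alpha$, $P^2$ is PM-$\alpha$, and $g$ is the pairwise test.*

*Then $\mathbb E[g(\psi;a,b)]\ge\alpha^2$.*

### 3.2 Team Formation and the Main Theoretical Result

In a *uniform team* of $k$ copies of agent $i$, one biased truth $\sigma\sim P_i^1(\theta_s)$ is drawn, followed by $k$ independent votes from $P_i^2(\sigma)$. In the *diverse team*, agents $1,\dots,n$ independently draw one biased truth and one vote each. Let $X_{is}^k$ and $Y_s^n$ be the indicators that $f$ elects the best alternative $\sigma_s^*(1)$ from the votes of the uniform and the diverse team, respectively.

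In the following assumptions, $\eta,\alpha>0$ are constants shared by all agents.

**A1** Every $P_i^1$ and $P_i^2$ is neutral.

**A2** $\Pr_{\sigma\sim P_i^1(\theta)}[\sigma(r)=\sigma^*(1)]\le1-\eta$ for every agent $i$, ground truth $\theta$, and position $r$.

**A3** Every $P_i^1$ and $P_i^2$ is PD-$\alpha$.

**A4** Every $P_i^1$ is PPM-$\alpha$ and every $P_i^2$ is PM-$\alpha$.

The next statement is Theorem 2 of [6] with explicit bounds. It is proved in Appendix B. Expectations are over $s\sim\mu$ and all other randomness.

**Theorem 1.**

1. *If A1 and A2 hold and $f$ is neutral, then $\mathbb E[X_{is}^k]\le1-\eta$ for every agent $i$ and every $k$.*

2. *Suppose that either (i) A1 and A3 hold and $f$ is PD-c, or (ii) A1 and A4 hold and $f$ is Condorcet consistent. Then*
$$\mathbb E[Y_s^n]\ge1-\frac{(M-1)^2}{n\alpha^4},$$
*and in particular $\lim_{n\to\infty}\mathbb E[Y_s^n]=1$.*

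## 4 Discussion

The constant in part 1 is optimal. With $m$ alternatives, summing A2 over the positions forces $\eta\le1-1/m$. For any such $\eta$, let $P^1$ return the true ranking with probability $1-\eta$, and otherwise swap the best alternative with a uniformly random other one. Let $P^2$ return its input. Then A1 and A2 hold, and under plurality every uniform team has accuracy exactly $1-\eta$.

When both parts of the theorem apply, the diverse team is more accurate than every uniform team as soon as $n>(M-1)^2/(\eta\alpha^4)$. The proof also needs less than the theorem assumes. It never uses neutrality of the first stage, and pairwise independence of the diverse team's votes in each state suffices.

Like the original, our proof treats one decision at a time. It does not address the problem raised in [6] of modeling sequential play.

## A Proof of Lemma 1

For positions $r\ne t$, let
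$$D(r,t)=\mathbb E_{\psi\sim P^2(\sigma)}\big[g(\psi;\sigma(r),\sigma(t))\big].$$
This number is the same for every $\sigma$, because $P^2$ is neutral and any two rankings differ by a relabeling. We have $D(t,r)=-D(r,t)$, and the hypothesis on $P^2$ gives $D(r,t)\ge\alpha$ for $r<t$.

Let $I$ and $J$ be the positions of $a$ and $b$ in $\sigma$. Walk straight from $I$ to $J$, by unit steps in case (i) and in a single step in case (ii). Then $D(I,J)$ is the sum of $D(r,t)$ over the steps $r\to t$ of the walk; in case (i) this holds because top-$\ell$ tests telescope. If $p(r,t)$ is the probability that the walk contains the step $r\to t$, then
$$\mathbb E[g(\psi;a,b)]=\mathbb E[D(I,J)]=\sum_{r<t}\big[p(r,t)-p(t,r)\big]\,D(r,t).$$

It now suffices to show that every bracket is nonnegative and one is at least $\alpha$. In case (ii), this is the definition of PPM-$\alpha$. In case (i), the bracket is zero unless $t=r+1$, when it equals
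$$\Pr[I\le r<J]-\Pr[J\le r<I]=\Pr[I\le r]-\Pr[J\le r],$$
which is at least $\alpha$ by the definition of PD-$\alpha$. $\square$

## B Proof of Theorem 1

It is enough to prove both bounds in a fixed state $s$ and then average over $\mu$. Let $a=\sigma_s^*(1)$.

**The uniform team.** Let $q_r$ be the probability that the team elects $\sigma(r)$ when its biased truth is $\sigma$:
$$q_r=\sum_{\pi=(\pi^1,\dots,\pi^k)}\Pr[f(\pi)=\sigma(r)]\ \prod_{j=1}^k\Pr\nolimits_{P_i^2}[\pi^j;\sigma].$$
By neutrality of $f$ and $P_i^2$, relabeling $\sigma$ and $\pi$ together changes no factor, so $q_r$ does not depend on $\sigma$. Since $\sum_r q_r=1$, assumption A2 gives
$$\Pr[\text{the team elects }a]=\sum_r q_r\Pr[\sigma(r)=a]\le1-\eta.$$

**The diverse team.** Use the top-$\ell$ tests in case (i) and the pairwise test in case (ii). For such a test $g$ and an alternative $b\ne a$, let $Z=\sum_{i=1}^n g(\psi_i;a,b)$, where $\psi_i$ is the vote of agent $i$. Lemma 1 gives $\mathbb E[Z]\ge n\alpha^2$. The summands are independent and lie in $[-1,1]$, so $\operatorname{Var}(Z)\le n$. By Chebyshev's inequality,
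$$\Pr[Z\le0]\le\frac{\operatorname{Var}(Z)}{(\mathbb E[Z])^2}\le\frac1{n\alpha^4}.$$
The rule $f$ elects $a$ unless $Z\le0$ for some pair $(g,b)$. There are at most $(M-1)^2$ such pairs, and the union bound finishes the proof. $\square$
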